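# Adversarial Training of Overparameterized Two-Layer ReLU Networks in Polynomially Many Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training can make a wide network fit entire neighborhoods of its training points. For a two-layer ReLU network on $n$ general inputs, the best guarantee we know of needs width and iteration count $(n/\epsilon)^{O(1/\gamma)}$, where $\gamma$ measures the gap between the neighborhoods [Zhang et al., NeurIPS'20]. We determine when this exponential dependence is needed in the kernel regime:

(i) For classification it is never needed. If the $\ell_2$ neighborhoods of oppositely labeled points are disjoint, adversarial training succeeds in $\mathrm{poly}(n,1/\gamma,1/\epsilon)$ steps at polynomial width.

(ii) For regression the cost is $\mathrm{poly}(n,1/\gamma)\,(1/\epsilon)^{O(\sqrt\kappa)}$, where $\kappa=O(1/\gamma)$ is the inverse relative gap. The exponent $\sqrt\kappa$ is optimal, already for two points.

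(iii) Clustered distributions are robustly learnable from a polynomial, dimension-free number of samples. The analogue of (i) for $\ell_\infty$ perturbations is false.

The proofs bound the complexity measure $\mathbf y^\top(\mathbf H^\infty)^{-1}\mathbf y$ of Arora, Du, Hu, Li and Wang simultaneously on all data sets that an adversary can produce.

## 1 Introduction

Madry et al. (2018) found that a sufficiently large network, trained on worst-case perturbations of its inputs, reaches low training loss under attack. This is a much stronger requirement than ordinary fitting, because the network must be correct on $n$ balls and not just at $n$ points.

Ordinary fitting is well understood for wide networks. If the inputs are $\delta$ apart, gradient descent succeeds with width and running time polynomial in $n$ and $1/\delta$ (e.g. Oymak and Soltanolkotabi, 2020). For perturbations of radius $\rho<\delta/2$, Gao et al. (2019) proved convergence with bounds that can be exponential in the dimension $d$. Zhang et al. (2020) removed that dependence. They need width $\mathrm{poly}(d,(n/\epsilon)^{1/\gamma})$ and $(n/\epsilon)^{O(1/\gamma)}$ steps to reach loss $\epsilon$, where $\gamma=\delta(\delta-2\rho)$.

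Their bound is polynomial only when $\gamma$ is a constant. It also asks that all pairs of inputs be separated, even pairs with the same label. A robust classifier exists as soon as balls with *different* labels are disjoint.

**Question 1.** *Does adversarial training find a robust classifier, whenever one exists, with width and iteration count polynomial in $n$, $d$ and $1/\gamma$?*

The theorem of Zhang et al. also covers real labels, where the network must be nearly constant on each ball.

**Question 2.** *How does the cost of robust regression depend on the gap?*

We start from an idea of Arora et al. (2019), who did not consider perturbations. They showed that the squared distance a wide network must travel to fit labels $\mathbf y$ is governed by $\mathbf y^\top(\mathbf H^\infty)^{-1}\mathbf y$, where $\mathbf H^\infty$ is the Gram matrix of a fixed kernel. By comparing $\mathbf H^\infty$ with Hadamard powers of the linear Gram matrix, they bounded this quantity through the Taylor coefficients of the labeling function. That bound does not depend on the number of inputs or on how close together they are. It is therefore suited to an adversary, who can produce arbitrarily many nearby inputs. What remains is to find a robust labeling function with small Taylor coefficients.

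**Our results.**

- In Section 4 we answer Question 1 positively. The construction rests on a geometric fact: a constant-factor approximation to the nearest *pair* of oppositely labeled points determines the label exactly, however small the gap is. We then show that the kernel can perform approximate nearest-neighbor search with polynomial norm.
- In Section 5 we answer Question 2. With $\kappa=\delta/(\delta-2\rho)$, the cost is $\mathrm{poly}(n,1/\gamma)(1/\epsilon)^{O(\sqrt\kappa)}$, and a lower bound matches the exponent.
- In Section 6 we deduce a bound on the robust test loss for clustered data. We also show that $\ell_\infty$ perturbations can force a superpolynomial cost.

The results have three limitations. We count gradient steps, and not the work done by the attack. The degree of our general polynomial bound is a very large absolute constant. The lower bounds concern wide networks near initialization, and not all training regimes.

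## 2 Related Work

**Adversarial training.** The closest work is Zhang et al. (2020). They approximate the indicator of each ball by a polynomial of degree $O(\gamma^{-1}\log(n/\epsilon))$, and pay exponentially in that degree. Their parameterization differs from ours, and they use chordal distances where we use angles. Li and Telgarsky (2023) bound the robust test error in terms of the norm of a reference predictor, which they do not bound polynomially for general separated data. Mianjy and Arora (2023) treat linearly separable data. Wang et al. (2022) show that networks very close to a unit-scale initialization are easy to attack. We use a small initialization, so there is no conflict.

The reduction from training to the existence of a good predictor (Theorem 3.2) is standard, and our proof follows Gao et al. (2019) and Ji and Telgarsky (2020). The new part of this paper is the construction of the predictor and the matching lower bound.

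**Robust representation.** Li et al. (2022) and Egosi et al. (2025) construct deep networks that memorize robustly, without analyzing training. Bubeck and Sellke (2021) and Shmalo (2026) give lower bounds on the size of Lipschitz interpolants.

**Borrowed tools.** Agarwala et al. (2021) extended the bound of Arora et al. to odd degrees by appending a constant coordinate, and gave a product rule. Lemma 3.1 is a version of their calculus. Our nearest-neighbor selector is inspired by the multiscale sketches of Kushilevitz et al. (2000). It is implemented by Gaussian smoothing (cf. Cohen et al., 2019), with the norm controlled through the Segal–Bargmann transform (Bargmann, 1961). The lower bounds use symmetrization as in Daniely et al. (2014), the approximation theory of the sign function (Eremenko and Yuditskii, 2007), and the difficulty of parities for kernels (e.g. Daniely and Malach, 2020).

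## 3 Preliminaries and Overview of Results

**Notation.** Let $\mathbb S$ be the unit sphere of $\mathbb R^d$, and let $\angle(x,x')$ be the angle between two of its points. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor. The letter $C$ denotes absolute constants, which may change from line to line.

### 3.1 Setting: Adversarial Training from Random Initialization

The data are $(x_i,y_i)\in\mathbb S\times[-1,1]$ for $i=1,\dots,n$. The adversary may move $x_i$ anywhere in the cap
$$U_i=\{x\in\mathbb S:\angle(x,x_i)\le\rho\}.$$
We assume that $0\le2\rho<\delta\le\pi/2$ and that
$$\angle(x_i,x_j)\ge\delta\quad\text{whenever } y_i\ne y_j. \tag{1}$$
For $\rho<\pi/4$, such a $\delta$ exists exactly when caps with different labels are disjoint. Put
$$\gamma=\delta(\delta-2\rho),\qquad \kappa=\frac{\delta}{\delta-2\rho}=\frac{\delta^2}{\gamma}\ge1 .$$

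With $\bar x=(x,1)/\sqrt2$, the network is
$$f_W(x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\max\{w_r^\top\bar x,0\}.$$
The $a_r$ are uniform random signs and stay fixed. We initialize $w_r(0)=\tau\omega_r$ with $\omega_r\sim\mathcal N(0,I_{d+1})$, and all these variables are independent. The loss $\ell(\cdot,y)$ is nonnegative, convex and $1$-Lipschitz.

At step $k$ the adversary supplies a finite batch of labeled points, each of the form $(x,y_i)$ with $x\in U_i$. The batch may depend on the initialization and on the whole history. Let $L_k$ be the average loss of $f_{W(k)}$ on the batch. We obtain $W(k+1)$ by one gradient step of size $\eta$ on this average, using $\mathbb I\{z\ge0\}$ as the derivative of the ReLU. If the batch consists of one worst point from each cap, then $L_k$ is the robust training loss of $f_{W(k)}$, defined by
$$L^{\rm rob}(f)=\frac1n\sum_{i=1}^n\max_{x\in U_i}\ell(f(x),y_i).$$

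We call $(\tau,m)$ *admissible for $(D,\epsilon,\beta)$* if
$$0<\tau\le \frac{\epsilon\beta}{C_0d^{3/2}}\qquad\text{and}\qquad m\ge\Big(\frac{C_0\,dD}{\epsilon\beta\tau}\Big)^{C_0}.$$
Here $C_0$ is a large absolute constant, $D\ge1$, and $\epsilon,\beta\in(0,1/2]$.

### 3.2 The ReLU Kernel and a Norm on Taylor Coefficients

The tangent kernel of the network is
$$H(x,x')=\mathbb E_\omega\big[\bar x^\top\bar x'\,\mathbb I\{\omega^\top\bar x\ge0,\ \omega^\top\bar x'\ge0\}\big]=\frac{u(\pi-\arccos u)}{2\pi},\qquad u=\frac{1+\langle x,x'\rangle}2 .$$
The squared norm $\|g\|_H^2$ in its reproducing kernel Hilbert space is the supremum of $\mathbf y^\top(\mathbf H^\infty)^{-1}\mathbf y$ over all finite sets of distinct inputs. Here $\mathbf H^\infty$ is the Gram matrix of the inputs and $\mathbf y$ lists the values of $g$ on them.

We bound this norm by
$$\|g\|_{\mathcal A}=\inf\Big\{\sum_{j\ge0}(1+j)\|A_j\|_F:\ g(x)=\sum_{j\ge0}\langle A_j,x^{\otimes j}\rangle\ \text{ for all }x\in\mathbb S\Big\}.$$

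**Lemma 3.1.** *We have $\|g\|_H\le8\|g\|_{\mathcal A}$ and $\|gg'\|_{\mathcal A}\le\|g\|_{\mathcal A}\|g'\|_{\mathcal A}$.*

**Theorem 3.2.** *Suppose $\|g\|_H\le B$ with $B\ge1$, and $\ell(g(x),y_i)\le\epsilon$ for all $i$ and all $x\in U_i$. Let $\eta=\epsilon$ and $T=\lceil B^2/(\beta\epsilon^2)\rceil$, and let $(\tau,m)$ be admissible for $(T,\epsilon,\beta)$. With probability at least $1-3\beta$ over the initialization, against every adversary,*
$$\frac1T\sum_{k=0}^{T-1}L_k\le4\epsilon. \tag{2}$$

Both statements are proved in Appendix A.

### 3.3 Overview of Our Results

**Theorem 3.3** (Informal version of Theorem 4.1). *For labels $\pm1$, some $g$ with $\|g\|_H\le\mathrm{poly}(n,1/\gamma)$ classifies every point of every cap with margin $1$.*

**Theorem 3.4** (Informal version of Theorems 5.1 and 5.2). *Norm $\mathrm{poly}(n,1/\gamma)(1/\epsilon)^{O(\sqrt\kappa)}$ suffices to fit real labels to accuracy $\epsilon$ on every cap. Norm $(1/\epsilon)^{\Omega(\sqrt\kappa)}$ can be necessary.*

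Neither upper bound depends on $d$.

### 3.4 Additional Notation

Let $s_i(x)=\cos\rho-\langle x,x_i\rangle$, so that $U_i=\{s_i\le0\}$. A *pair* is a set $p=\{i,j\}$ with $y_i\ne y_j$. If there are no pairs, a constant function fits the data, so we assume there is at least one. Define
$$v_p=\frac{x_i+x_j}{2\cos\rho},\qquad c_p(x)=1-\langle x,v_p\rangle=\frac{s_i(x)+s_j(x)}{2\cos\rho},\qquad c_*(x)=\min_pc_p(x).$$
On the sphere, $c_p$ is a shifted squared distance:
$$2c_p(x)=|x-v_p|^2+1-|v_p|^2. \tag{3}$$
We say that $p$ is *near* $x$ if $c_p(x)\le\frac32c_*(x)$, and *far* from $x$ otherwise.

## 4 Analysis of Robust Classification

**Theorem 4.1.** *Assume (1) and $y_i\in\{\pm1\}$. There is a function $g$ such that $y_ig(x)\ge1$ for all $i$ and all $x\in U_i$, and*
$$\|g\|_{\mathcal A}\le(Cn/\gamma)^C .$$

**Corollary 4.2.** *For the hinge or logistic loss, the conclusion of Theorem 3.2 holds with $T=\mathrm{poly}(n,1/\gamma,1/\epsilon,1/\beta)$. For the largest admissible $\tau$, width $\mathrm{poly}(d,n,1/\gamma,1/\epsilon,1/\beta)$ suffices. If $\epsilon=1/(8n)$ and the adversary returns a worst point of each cap, some iterate classifies every point of every cap correctly.*

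**Answer to Question 1.** The answer is yes. Corollary 4.2 allows perturbation radii arbitrarily close to $\delta/2$, and puts no condition on points that share a label.

Our proof gives an exponent $C$ of order $10^5$, which we have not tried to reduce. When all inputs are separated, as Zhang et al. (2020) assume, a short argument gives a small exponent.

**Proposition 4.3.** *If $\angle(x_i,x_j)\ge\delta$ for all $i\ne j$, then Theorem 4.1 holds with $\|g\|_{\mathcal A}\le C(n\kappa)^6\delta^{-2}\log(4n\kappa)$.*

Full proofs are in Appendix B.

### 4.1 Proof Sketch of Theorem 4.1

The nearest training point has the correct label, but finding it requires comparing distances to relative precision about $1/\kappa$. The first lemma shows that constant precision is enough if we search among pairs.

**Lemma 4.4.** *Assume (1). Every pair satisfies $|v_p|\le1-\gamma/20$. If $x\in U_l$ and $p$ is near $x$, then the elements of $p$ can be named $i,j$ so that*
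$$y_i=y_l\qquad\text{and}\qquad s_j(x)-s_i(x)\ge\tfrac13\big(s_i(x)+s_j(x)\big).$$

So once a near pair is known, the label is decided by the linear function $s_j-s_i=\langle x,x_i-x_j\rangle$. A small margin costs only a polynomial factor for a linear function. The second lemma selects near pairs.

**Lemma 4.5.** *Let $\lambda,\alpha\in(0,1)$, let $v_1,\dots,v_N\in\mathbb R^d$ have norm at most $1-\lambda$, and put $c_p(x)=1-\langle x,v_p\rangle$. There are functions $\pi_p\ge0$ on $\mathbb S$ such that, for every $x$,*
$$\Big|\sum_p\pi_p(x)-1\Big|\le\alpha,\qquad\sum_{p\text{ far from }x}\pi_p(x)\le\alpha,$$
*and $\|\pi_p\|_{\mathcal A}\le(2N/(\alpha\lambda))^C$.*

To build $\pi_p$, we add Gaussian noise to $x$ and take the probability that $p$ minimizes the cost at the noisy point. Multiplied by a Gaussian bump at $v_p$, this probability has small norm, however complicated the decision region is. The right noise level depends on $c_*(x)$, so we combine $O(\log(2/\lambda))$ levels. The classifier is
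$$g=4\sum_{p=\{i,j\}:\ y_i=1,\ y_j=-1}\pi_p\cdot\frac{s_j-s_i}{s_i+s_j}. \tag{4}$$

## 5 Analysis of Robust Regression

**Theorem 5.1.** *Assume (1) and let $\epsilon\in(0,1/2]$. There is a function $g$ such that $|g(x)-y_i|\le\epsilon$ for all $i$ and all $x\in U_i$, and*
$$\|g\|_{\mathcal A}\le(Cn/\gamma)^C(1/\epsilon)^{C\sqrt\kappa}.$$
*Hence, for any loss with $\ell(y,y)=0$, the conclusion of Theorem 3.2 holds with $T=\mathrm{poly}(n,1/\gamma,1/\beta)\,(1/\epsilon)^{O(\sqrt\kappa)}$.*

**Theorem 5.2.** *Take two points at angle $\delta$ with labels $\pm1$, and the absolute loss. Suppose $\kappa\ge64$, $\epsilon\le1/256$ and $d\ge3\sqrt\kappa\log(1/\epsilon)$.*

*(a) If $L^{\rm rob}(g)\le\epsilon$, then $\|g\|_H\ge(1/\epsilon)^{\sqrt\kappa/60-1}$.*

*(b) Let $1\le D\le\sqrt\beta\,(1/\epsilon)^{\sqrt\kappa/60-1}$, and let $(\tau,m)$ be admissible for $(D,\epsilon,\beta)$. With probability at least $1-2\beta$, every $W$ with $\|W-W(0)\|_F\le D$ has $L^{\rm rob}(f_W)>\epsilon$.*

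A gradient step moves $W$ by at most $\eta$. So in case (b), training needs more than $D/\eta$ steps.

**Answer to Question 2.** In the kernel regime, the exponent of $1/\epsilon$ is $\Theta(\sqrt\kappa)$, and the exponent of $n$ does not depend on the gap. In particular, regression is fully polynomial when $\rho\le0.49\,\delta$, where the earlier bound was $(n/\epsilon)^{O(1/\delta^2)}$. As $\rho$ approaches $\delta/2$, regression becomes exponentially more expensive than classification.

Full proofs are in Appendix C.

### 5.1 Proof Sketch of Theorems 5.1 and 5.2

For a pair $p=\{i,j\}$, consider
$$z_p(x)=\frac{\langle x,e_p\rangle}{\sqrt{2c_p(x)}},\qquad e_p=\frac{x_i-x_j}{|x_i-x_j|}.$$
This function takes values in $[-1,1]$, and all its powers have small $\mathcal A$-norm. If $x$ lies in a cap and $p$ is near $x$, then $|z_p(x)|\ge1/(10\sqrt\kappa)$. A polynomial in $z_p$ of degree $O(\sqrt\kappa\log(1/\epsilon))$ therefore chooses between $y_i$ and $y_j$. Lemma 4.5 combines these choices.

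For the lower bound, we restrict to a small sphere around the midpoint of the two inputs. On that sphere the caps leave a relative gap of order $1/\sqrt\kappa$. After averaging over rotations, a function of norm $B$ is close to a univariate polynomial of degree $O(\log(B/\epsilon))$, and this polynomial must approximate the sign function.

## 6 Provable Robust Learning using Two-Layer ReLU Networks

Theorem 3.2 allows arbitrary batches from the caps, so the learner never needs to know their centers. This gives a guarantee on the test loss.

**Corollary 6.1.** *Let $x_1,\dots,x_n$ be unknown prototypes with labels $\pm1$ satisfying (1), and write $\rho=\rho_0+\rho_1$. Suppose that almost every $(x,y)\sim\mathcal D$ lies within angle $\rho_0$ of a prototype with label $y$. At each step, train on a worst perturbation, of angle at most $\rho_1$, of a fresh sample. With the loss and parameters of Corollary 4.2, with probability at least $1-3\beta$ over the initialization,*
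$$\frac1T\sum_{k=0}^{T-1}\mathbb E\Big[\max_{\angle(x',x)\le\rho_1}\ell(f_{W(k)}(x'),y)\Big]\le4\epsilon .$$
*The expectation is over the training samples and an independent $(x,y)\sim\mathcal D$. The number of samples $T$ does not depend on $d$.*

The polynomial bounds depend on the Euclidean geometry of the perturbations.

**Proposition 6.2.** *Let $d$ be even, $1\le k\le d/8$ and $n=2^k$. There are $n$ points of $\mathbb S$ with labels $\pm1$ and pairwise $\ell_\infty$ distance $4/\sqrt d$ for which the following holds. Take the hinge loss and $U_i=\{x\in\mathbb S:\|x-x_i\|_\infty\le1/\sqrt d\}$. If $L^{\rm rob}(g)\le1/2$, then*
$$\|g\|_H^2\ge\tfrac12\binom{d/2}{k}\ge\tfrac12\Big(\frac d{2\log_2n}\Big)^{\log_2n}.$$

Both statements are proved in Appendix D.

## 7 Conclusion

For $\ell_2$ perturbations, adversarial training of a wide two-layer ReLU network fits any robustly classifiable data set in a number of steps polynomial in the sample size and the inverse gap. Robust regression near initialization is exponential in the square root of the inverse relative gap. Two questions remain: the best exponent in Theorem 4.1, and whether feature learning avoids the lower bounds of Sections 5 and 6.

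# Appendix

## A Proofs for Section 3

We use two standard facts.

**(F1)** If a kernel equals $\langle\Phi(x),\Phi(x')\rangle$ for a map $\Phi$ into a Hilbert space, then the kernel norm of $g$ is $\min\{\|u\|:g=\langle u,\Phi(\cdot)\rangle\}$. This holds for every such $\Phi$ (Steinwart and Christmann, 2008, Theorem 4.21).

**(F2)** Let $(\omega_r,\zeta_r)$ be i.i.d. in $\mathbb R^{d+1}\times\mathbb R$, and let $E$ range over halfspaces or over slabs. Then
$$\mathbb E\sup_E\Big|\frac1m\sum_{r}\zeta_r\mathbb I\{\omega_r\in E\}-\mathbb E\big[\zeta\,\mathbb I\{\omega\in E\}\big]\Big|\le C\sqrt{d\,\mathbb E\zeta^2/m}.$$
This is the maximal inequality for VC classes with envelope $|\zeta|$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).

For vector-valued $\zeta_r\in\mathbb R^{d+1}$, applying (F2) to each coordinate gives
$$\mathbb E\sup_{x\in\mathbb S}\Big|\frac1m\sum_r\zeta_r^\top\bar x\,\mathbb I\{\omega_r^\top\bar x\ge0\}-\mathbb E\big[\zeta^\top\bar x\,\mathbb I\{\omega^\top\bar x\ge0\}\big]\Big|\le Cd\sqrt{\mathbb E|\zeta|^2/m}. \tag{5}$$

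**Proof of Lemma 3.1.** The series for $\arcsin$ gives
$$\frac{u(\pi-\arccos u)}{2\pi}=\frac u4+\frac1{2\pi}\sum_{l\ge1}\binom{2l-2}{l-1}4^{1-l}\frac{u^{2l}}{2l-1}.$$
Substituting $u=(1+\langle x,x'\rangle)/2$, we get $H(x,x')=\sum_jh_j\langle x,x'\rangle^j$ with $h_j\ge0$, $\sum_jh_j=1/2$ and $h_0\ge1/8$.

For $j\ge1$, keep only the term $l=j$. Since $\binom{2j-2}{j-1}4^{1-j}\ge\binom{2j}j4^{-j}\ge1/(2\sqrt j)$, we obtain $h_j\ge1/(16\pi j^2)$. Thus $h_j\ge1/(64(1+j)^2)$ for all $j\ge0$. This is the Hadamard-power comparison of Arora et al. By (F1) with $\Phi(x)=(\sqrt{h_j}\,x^{\otimes j})_j$,
$$\|g\|_H\le\Big(\sum_j\|A_j\|_F^2/h_j\Big)^{1/2}\le8\sum_j(1+j)\|A_j\|_F .$$

The product rule follows from $\|A\otimes A'\|_F=\|A\|_F\|A'\|_F$ and $1+i+j\le(1+i)(1+j)$. ∎

Let $\phi_W(x)$ be the matrix with columns $m^{-1/2}a_r\mathbb I\{w_r^\top\bar x\ge0\}\bar x$, and let $\phi_0=\phi_{W(0)}$. Then $\|\phi_W(x)\|_F\le1$ and $f_W(x)=\langle\phi_W(x),W\rangle$.

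**Lemma A.1.** *Let $(\tau,m)$ be admissible for $(D,\epsilon,\beta)$. With probability at least $1-\beta$, for all $x\in\mathbb S$ and all $W,W'$ within Frobenius distance $D$ of $W(0)$,*
$$\big|\langle\phi_W(x),W'\rangle-\langle\phi_0(x),W'-W(0)\rangle\big|\le\epsilon .$$

*Proof.* The difference equals
$$f_{W(0)}(x)+\langle\phi_W(x)-\phi_0(x),\,W'-W(0)\rangle+\langle\phi_W(x)-\phi_0(x),\,W(0)\rangle .$$
Apply (5) with $\zeta_r=a_r\omega_r$, for which the mean vanishes. By Markov's inequality, $\sup_x|f_{W(0)}(x)|\le C\tau d^{3/2}/\beta\le\epsilon/2$ with probability at least $1-\beta/2$.

Let $\Delta_r=|w_r-w_r(0)|$. Neuron $r$ can change its activation at $x$ only if $|w_r(0)^\top\bar x|\le\Delta_r$. At most $m^{2/3}$ neurons have $\Delta_r>Dm^{-1/3}$. By (F2) for slabs, with probability at least $1-\beta/2$, the fraction of neurons that change activation is, for all $x$ and $W$, at most
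$$q=m^{-1/3}+Dm^{-1/3}/\tau+C\beta^{-1}\sqrt{d/m}.$$
The second term is then at most $D\sqrt q$ in absolute value. The third is at most $m^{-1/2}$ times the sum of $\Delta_r$ over the changed neurons, which is at most $D\sqrt q$ by Cauchy–Schwarz. Admissibility gives $2D\sqrt q\le\epsilon/2$. ∎

**Proof of Theorem 3.2.** By (F1), $g(x)=\mathbb E[\zeta(\omega)^\top\bar x\,\mathbb I\{\omega^\top\bar x\ge0\}]$ for some $\zeta$ with $\mathbb E|\zeta(\omega)|^2\le B^2$. Define $W^*$ by $w_r^*=w_r(0)+a_r\zeta(\omega_r)/\sqrt m$. By Markov's inequality and (5), with probability at least $1-2\beta$,
$$\|W^*-W(0)\|_F^2\le B^2/\beta\qquad\text{and}\qquad\sup_x\big|\langle\phi_0(x),W^*-W(0)\rangle-g(x)\big|\le\epsilon .$$
Assume also the event of Lemma A.1 with $D=T$. None of these events involves the adversary. Both $W^*$ and the iterates $W(0),\dots,W(T)$ lie within distance $T$ of $W(0)$.

Let $\tilde L_k(V)$ be the average of $\ell(\langle\phi_{W(k)}(x),V\rangle,y)$ over batch $k$. This function is convex and $1$-Lipschitz. It satisfies $\tilde L_k(W(k))=L_k$ and $\tilde L_k(W^*)\le3\epsilon$, and the update is a subgradient step for it. Therefore
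$$\|W(k+1)-W^*\|_F^2\le\|W(k)-W^*\|_F^2-2\eta(L_k-3\epsilon)+\eta^2 .$$
Summing over $k$ gives $\frac1T\sum_kL_k\le3\epsilon+\frac{B^2}{2\beta\eta T}+\frac\eta2\le4\epsilon$. ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 4.4

We have $\sin^2(\delta/2)-\sin^2\rho=\sin(\delta/2-\rho)\sin(\delta/2+\rho)$. Since $2t/\pi\le\sin t\le t$ on $[0,\pi/2]$,
$$\gamma/\pi^2\le\sin^2(\delta/2)-\sin^2\rho\le\gamma/2. \tag{6}$$
If the points of $p$ are at angle $\vartheta\ge\delta$, then $|v_p|=\cos(\vartheta/2)/\cos\rho$, and so
$$1-|v_p|^2=\frac{\sin^2(\vartheta/2)-\sin^2\rho}{\cos^2\rho}\ge\frac{\gamma}{\pi^2}. \tag{7}$$
Hence $1-|v_p|\ge\gamma/20$. In particular, $s_i+s_j>0$ on $\mathbb S$ for every pair.

Now let $x\in U_l$. Let $A=\min\{s_j(x):y_j\ne y_l\}$, attained at $j'$. Since $s_l(x)\le0$, the pair $\{l,j'\}$ has $0<s_l+s_{j'}\le A$ at $x$. So a near pair $\{i,j\}$ has $s_i+s_j\le\frac32A$.

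At least one element of this pair, say $j$, has a label different from $y_l$, and so $s_j\ge A$. Then $s_i\le A/2<A$, which forces $y_i=y_l$. Finally, $s_j\ge A\ge\frac23(s_i+s_j)$, which is the claimed inequality. ∎

### B.2 Proof of Lemma 4.5

Let $\xi\sim\mathcal N(0,I_d)$. For $|v|\le1$ and $t\ge0$, the exponential series gives
$$\big\|e^{-t(1-\langle x,v\rangle)}\big\|_{\mathcal A}\le e^{-t}\sum_j(1+j)\frac{t^j}{j!}=1+t. \tag{8}$$
Nearly the same bound holds after multiplying by any smoothed indicator.

**Lemma B.1.** *For $|v|\le1$, $t>0$ and any Borel set $V\subseteq\mathbb R^d$, the function*
$$S(x)=e^{-t(1-\langle x,v\rangle)}\Pr[x+\xi/\sqrt t\in V]$$
*satisfies $\|S\|_{\mathcal A}\le2+t$.*

*Proof.* Put $\Psi_x(\xi)=\exp\big(\sqrt t\,\langle\xi,x-v\rangle-t|x-v|^2\big)$. Shifting the mean of the Gaussian from $x$ to $v$, and using (3),
$$S(x)=e^{-t(1-|v|^2)/2}\;\mathbb E\big[\mathbb I\{v+\xi/\sqrt t\in V\}\,\Psi_x(\xi)\big].$$
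For $x,x'\in\mathbb S$,
$$\mathbb E[\Psi_x\Psi_{x'}]=e^{-t|x-x'|^2/2}=\sum_j b_j\langle x,x'\rangle^j,\qquad b_j=e^{-t}t^j/j!.$$
By (F1) with the feature map $\Psi$, the function $S$ has norm at most $1$ for this kernel. By (F1) with the feature map $(\sqrt{b_j}\,x^{\otimes j})_j$, we can then write $S(x)=\sum_j\sqrt{b_j}\langle A_j,x^{\otimes j}\rangle$ with $\sum_j\|A_j\|_F^2\le1$. Cauchy–Schwarz gives
$$\|S\|_{\mathcal A}^2\le\sum_j(1+j)^2b_j=(1+t)^2+t\le(2+t)^2 .\qquad∎$$

We now prove Lemma 4.5 in five steps.

*Step 1: noisy selection.* Let $V_p$ be the set of $z\in\mathbb R^d$ for which $p$ is the smallest index maximizing $\langle z,v_p\rangle$. Put $P_{p,t}(x)=\Pr[x+\xi/\sqrt t\in V_p]$, so that $\sum_pP_{p,t}=1$.

Let $p$ be far from $x$, and let $q$ attain $c_*(x)$. Selecting $p$ requires
$$\langle\xi,v_p-v_q\rangle\ge\sqrt t\,\big(c_p(x)-c_q(x)\big)\ge\sqrt t\,c_p(x)/3 .$$
By (3), $|v_p-v_q|\le\sqrt{2c_p(x)}+\sqrt{2c_q(x)}\le\sqrt{8c_p(x)}$. The Gaussian tail bound gives
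$$P_{p,t}(x)\le e^{-t\,c_p(x)/144}\qquad\text{if } p \text{ is far from } x. \tag{9}$$

*Step 2: a window function.* For an integer $K\ge1$ and $u\ge0$, define
$$\psi(u)=\Pr\big[3K\le\mathrm{Bin}(20K,e^{-u})\le19K\big]\in[0,1],\qquad\theta=e^{-K/1536}.$$
We have $e^{-2}<0.14$, $e^{-3/2}>0.22$, $e^{-1/16}<0.94$ and $e^{-1/32}>0.96$. Hoeffding's inequality bounds each tail at relative deviation $0.01$ by $e^{-K/250}\le\theta$. Therefore
$$\psi\ge1-2\theta\ \text{ on }[\tfrac1{16},\tfrac32],\qquad\psi\le\theta\ \text{ outside }(\tfrac1{32},2). \tag{10}$$
Expanding the binomial probabilities gives
$$\psi(u)=e^{-3Ku}\sum_{j=0}^{17K}\psi_je^{-ju},\qquad\sum_j|\psi_j|\le3^{20K}. \tag{11}$$

*Step 3: one scale.* Let $J=\lceil\log_{16}(1/\lambda)\rceil$ and $r_l=16^{l-1}$ for $0\le l\le J$. Note that $r_l\le1/\lambda$. Define
$$F_{p,l}(x)=\psi\big(r_lc_p(x)\big)\,P_{p,\,3Kr_l}(x),\qquad Z_l=\sum_pF_{p,l}\in[0,1].$$
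Fix $x\in\mathbb S$. By (9) and (10), the following hold.

(a) If $p$ is far, then $F_{p,l}\le\theta$. Indeed, either $r_lc_p\le\frac1{32}$ and the window is at most $\theta$, or $r_lc_p>\frac1{32}$ and $P_{p,3Kr_l}\le e^{-3K/(32\cdot144)}=\theta$.

(b) If $r_lc_*\notin[\frac1{48},2]$, then $Z_l\le N\theta$. The window is at most $\theta$ for every near $p$, and (a) covers the far ones.

(c) If $r_lc_*\in[\frac1{16},1]$, then $Z_l\ge1-3N\theta$. The far indices have total probability at most $N\theta$, and the window is at least $1-2\theta$ for every near $p$.

*Step 4: combining the scales.* Set $Z_{-1}=Z_{J+1}=0$ and
$$\pi_p=\sum_{l=0}^JF_{p,l}\,(1-Z_{l-1})\ge0 .$$
By (a), the far indices contribute at most $(J+1)N\theta$ in total.

Since $\lambda\le c_*\le2$, some $l\in\{0,\dots,J\}$ satisfies the hypothesis of (c). The endpoints of $[\frac1{48},2]$ have ratio $96<16^2$. So for some $j\in\{0,\dots,J\}$, statement (b) applies to all $l\notin\{j,j+1\}$, and the index from (c) lies in $\{j,j+1\}$. Now
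$$\sum_p\pi_p=\sum_lZ_l(1-Z_{l-1})=1-(1-Z_j)(1-Z_{j+1})-Z_jZ_{j-1}+\sum_{l\notin\{j,j+1\}}Z_l(1-Z_{l-1}).$$
This differs from $1$ by at most $3N\theta+N\theta+JN\theta$. The choice $K=\lceil1536\log((J+4)N/\alpha)\rceil$ gives both pointwise claims.

*Step 5: the norm.* By (11),
$$F_{p,l}=\big(e^{-3Kr_lc_p}P_{p,\,3Kr_l}\big)\cdot\sum_{j=0}^{17K}\psi_je^{-jr_lc_p}.$$
Lemma B.1, (8) and the product rule give
$$\|F_{p,l}\|_{\mathcal A}\le(2+3Kr_l)\,3^{20K}(1+17Kr_l)\le M,\qquad M:=90K^23^{20K}\lambda^{-2}.$$
Hence $\|\pi_p\|_{\mathcal A}\le(J+1)M(1+NM)\le(2N/(\alpha\lambda))^C$. ∎

### B.3 Proofs of Theorem 4.1 and Corollary 4.2

Apply Lemma 4.5 to the $N\le n^2$ vectors $v_p$, with $\lambda=\gamma/20$ and $\alpha=1/20$. For $p=\{i,j\}$ with $y_i=1$ and $y_j=-1$, let
$$R_p=\frac{s_j-s_i}{s_i+s_j}=\frac{\langle x,x_i-x_j\rangle}{2\cos\rho}\sum_{k\ge0}\langle x,v_p\rangle^k .$$
The series has $\mathcal A$-norm at most $\sum_k(1+k)(1-\lambda)^k=\lambda^{-2}$, so $\|R_p\|_{\mathcal A}\le3\lambda^{-2}$. Thus the function $g=4\sum_p\pi_pR_p$ in (4) has the stated norm.

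Let $x$ lie in a cap with label $1$. This cap is disjoint from all caps with label $-1$, so $s_j(x)>0$ whenever $y_j=-1$. Every pair therefore has $R_p(x)=2s_j/(s_i+s_j)-1\ge-1$. By Lemma 4.4, near pairs have $R_p(x)\ge1/3$. Near pairs carry weight at least $1-2\alpha$, and far pairs at most $\alpha$. Hence
$$g(x)\ge4\Big(\frac{1-2\alpha}3-\alpha\Big)=1 .$$
Caps with label $-1$ are symmetric. This proves Theorem 4.1.

For the corollary, the function $\log(e/\epsilon)\,g$ has hinge loss $0$ and logistic loss at most $\epsilon$ on every cap. Apply Lemma 3.1 and Theorem 3.2. When $\epsilon=1/(8n)$, some iterate has $L^{\rm rob}\le1/(2n)$, so its loss is at most $1/2<\log2$ at every point of every cap. For both losses this forces the correct sign. ∎

### B.4 Proof of Proposition 4.3

Let $D_j(x)=1-\langle x,x_j\rangle$, $r=1-\cos\rho$ and $r_0=1-\cos(\delta/2)$. Then $r<r_0$ and $\delta^2/10\le r_0\le\delta^2/8$. Put
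$$t=\frac{5\log(4n\kappa)}{r_0},\qquad g=2\kappa\sum_jy_je^{t(r-D_j)} .$$
By (8), $\|g\|_{\mathcal A}\le2\kappa n(4n\kappa)^5(1+t)$, which is the claimed bound.

Let $x\in U_l$, so that $D_l\le r$. For distinct $l,i,j$, the sum of the squared distances from $x$ to $x_l,x_i,x_j$ is at least one third of the sum of their pairwise squared distances. So
$$D_l+D_i+D_j\ge1-\cos\delta=2\big(1+\cos(\delta/2)\big)r_0\ge3.4\,r_0 .$$
Hence all but at most one $j\ne l$ have $D_j\ge1.2\,r_0$, and for these $e^{t(r-D_j)}\le1/(4n\kappa)$.

The remaining $j$ has $\angle(x,x_j)\ge\delta-\rho$. Since $\sin u\ge0.9u$ on $[0,\pi/4]$,
$$D_j-r\ge2\sin(\delta/2)\sin(\delta/2-\rho)\ge0.4\gamma .$$
As $t\ge8/\delta^2$, its term is at most $e^{-3/\kappa}\le1-0.9/\kappa$. Altogether $y_lg(x)\ge2\kappa(0.9/\kappa-0.25/\kappa)\ge1$. ∎

## C Proofs for Section 5

### C.1 Proof of Theorem 5.1

Let $\lambda=\gamma/20$. Fix an order $(i,j)$ on each pair, and define $e_p$ and $z_p$ as in Section 5.1. Since $e_p\perp v_p$, equation (3) gives $|\langle x,e_p\rangle|\le|x-v_p|\le\sqrt{2c_p(x)}$. Thus $|z_p|\le1$.

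*Powers of $z_p$.* For $k\ge1$,
$$z_p^k=2^{-k/2}\sum_{l\ge0}\binom{l+k/2-1}{l}\langle x,v_p\rangle^l\langle x,e_p\rangle^k .$$
Represent $\langle x,v_p\rangle^l\langle x,e_p\rangle^k$ by the average of the $\binom{l+k}k$ tensor products with $l$ factors $v_p$ and $k$ factors $e_p$. These tensors are mutually orthogonal, so the average has norm $|v_p|^l\binom{l+k}k^{-1/2}$. With $r=\lceil k/2\rceil-1$,
$$\binom{l+k/2-1}l^2\le\binom{l+r}r^2\le\binom{2r}r\binom{l+2r}{2r}\le2^k\binom{l+k}k .$$
Therefore
$$\|z_p^k\|_{\mathcal A}\le\sum_l(1+l+k)|v_p|^l\le(1+k)\lambda^{-2}. \tag{12}$$

*Size of $z_p$ for near pairs.* Let $x\in U_l$ and let $p$ be near $x$. By Lemma 4.4, exactly one of $y_i,y_j$ equals $y_l$. Suppose $y_i=y_l$, and let $\vartheta=\angle(x_i,x_j)$. Lemma 4.4, followed by (3), (7) and (6), gives
$$z_p(x)=\frac{s_j-s_i}{2\sin(\vartheta/2)\sqrt{2c_p}}\ge\frac{\cos\rho\,\sqrt{2c_p}}{6\sin(\vartheta/2)}\ge\frac16\sqrt{1-\frac{\sin^2\rho}{\sin^2(\delta/2)}}\ge\frac1{3\pi\sqrt\kappa}\ge a,$$
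where $a=1/(10\sqrt\kappa)$. If instead $y_j=y_l$, then $z_p(x)\le-a$.

*A polynomial step function.* We use a standard construction (cf. Diakonikolas et al., 2010). Consider the piecewise linear function equal to $1/8$ on $[-1,-a]$ and to $7/8$ on $[a,1]$. By Jackson's theorem, some polynomial $Q$ of degree $O(1/a)$ is within $1/8$ of it on $[-1,1]$. Let $\alpha=\epsilon/8$ and $M=\lceil8\log(1/\alpha)\rceil$, and define the polynomial
$$\chi(z)=\Pr[\mathrm{Bin}(M,Q(z))>M/2].$$
It maps $[-1,1]$ into $[0,1]$. By Hoeffding's inequality, $\chi\le\alpha$ on $[-1,-a]$ and $\chi\ge1-\alpha$ on $[a,1]$. Its degree is $k=O(\sqrt\kappa\log(1/\epsilon))$. Expanding in Chebyshev polynomials shows that the absolute values of its monomial coefficients sum to at most $2(k+1)3^k$. By (12),
$$\|\chi(z_p)\|_{\mathcal A}\le\lambda^{-2}(1/\epsilon)^{C\sqrt\kappa}.$$

*The regression function.* Let $q_p=y_j+(y_i-y_j)\chi(z_p)$, which takes values in $[-1,1]$. Let $g=\sum_p\pi_pq_p$, with $\pi_p$ from Lemma 4.5. The norm bound follows from the product rule.

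If $x\in U_l$, every near pair has $|q_p(x)-y_l|\le2\alpha$. Hence
$$|g(x)-y_l|\le\sum_p\pi_p|q_p-y_l|+\Big|\sum_p\pi_p-1\Big|\le(1+\alpha)2\alpha+2\alpha+\alpha\le\epsilon .$$
The statement about training follows from Lemma 3.1 and Theorem 3.2. ∎

### C.2 Proof of Theorem 5.2

*A sphere that meets both caps.* Choose coordinates in which the inputs are $x_\pm=(\cos\frac\delta2,\pm\sin\frac\delta2,0,\dots,0)$. Define $\varphi\in(0,\pi/2)$ by $\cos\varphi=\cos(\delta/2)/\cos\rho$. For $s\in[-1,1]$ and a unit vector $w\in\mathbb R^{d-2}$, put
$$u(s,w)=\big(s,\sqrt{1-s^2}\,w\big),\qquad x(s,w)=\big(\cos\varphi,\ \sin\varphi\cdot u(s,w)\big).$$
A direct computation shows that $\langle x(s,w),x_\pm\rangle\ge\cos\rho$ if and only if
$$\pm s\ge\frac{\sqrt{\sin^2(\delta/2)-\sin^2\rho}}{\sin(\delta/2)} .$$
By (6) and $\sin(\delta/2)\ge0.45\,\delta$, the right side is at most $b:=2/\sqrt\kappa\le1/4$. So for $s$ in $I=\{b\le|s|\le1/2\}$, the point $x(s,w)$ lies in the cap with label $\operatorname{sign}s$.

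*A measure that annihilates low degrees.* Let $X=\sqrt\kappa\log(1/\epsilon)\ge44$ and $k=\lfloor X/20\rfloor$. Suppose a polynomial $P$ of degree at most $k$ is within $5\epsilon$ of $\operatorname{sign}$ on $I$. We may replace $P$ by its odd part. Then $1-P(s)^2=Q(s^2)$, where $\deg Q\le k$, $Q(0)=1$, and $|Q|\le15\epsilon$ on $[b^2,1/4]$. The extremal property of Chebyshev polynomials gives
$$1\le15\epsilon\Big(\frac{1+2b}{1-2b}\Big)^k\le15\epsilon\,e^{5bk}\le15\sqrt\epsilon<1,$$
a contradiction.

By the Hahn–Banach theorem, there is a signed measure $\nu$ on $I$ of total variation $1$ that annihilates polynomials of degree at most $k$ and has $\int\operatorname{sign}(s)\,d\nu\ge5\epsilon$. Let $\mu$ be the image of $\nu\otimes(\text{uniform }w)$ under $(s,w)\mapsto x(s,w)$.

If $L^{\rm rob}(g)\le\epsilon$, then $g$ is within $2\epsilon$ of the label on both caps. Hence
$$\int g\,d\mu\ge3\epsilon. \tag{13}$$

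*The kernel barely detects $\mu$.* For $x=x(s,w)$ and $x'=x(s',w')$, we have $\langle x,x'\rangle=\cos^2\varphi+\sin^2\varphi\,\langle u,u'\rangle$. So $H(x,x')=\sum_j\tilde h_j\langle u,u'\rangle^j$, with $\tilde h_j\ge0$ and $\sum_j\tilde h_j=1/2$.

The average of $\langle u,u'\rangle^j$ over $w$ is a polynomial in $s$ of degree at most $j$, because odd powers of $\sqrt{1-s^2}\,w$ average to zero. So the terms with $j\le k$ integrate to zero against $\mu\otimes\mu$.

For the other terms, $|\langle u,u'\rangle|\le\frac14+|\langle w,w'\rangle|\le\frac12$, except with probability at most $2e^{-(d-2)/32}$ over $w,w'$. Since $d\ge3X$ and $X\ge44$, this probability is at most $2^{-k-1}$. Therefore
$$\iint H\,d\mu\,d\mu\le2^{-k-1}\le\epsilon^{\sqrt\kappa/30}. \tag{14}$$

*Part (a).* By Cauchy–Schwarz in the kernel space and (14), $\int g\,d\mu\le\|g\|_H\,\epsilon^{\sqrt\kappa/60}$. Now use (13).

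*Part (b).* We have $\mathbb E\|\int\phi_0\,d\mu\|_F^2=\iint H\,d\mu\,d\mu$. By Markov's inequality, $\|\int\phi_0\,d\mu\|_F\le\epsilon^{\sqrt\kappa/60}/\sqrt\beta$ with probability at least $1-\beta$. Assume also the event of Lemma A.1, and take $W'=W$ there. Then every $W$ within distance $D$ of $W(0)$ satisfies
$$\int f_W\,d\mu\le\epsilon+D\,\epsilon^{\sqrt\kappa/60}/\sqrt\beta\le2\epsilon .$$
By (13), $L^{\rm rob}(f_W)>\epsilon$. ∎

## D Proofs for Section 6

**Proof of Corollary 6.1.** Each perturbed sample lies in the cap of radius $\rho$ around a prototype with the same label. So on the event of Theorem 3.2, inequality (2) holds for almost every sequence of samples. The sample at step $k$ is independent of $W(k)$. Hence the conditional expectation of $L_k$ given $W(k)$ is the robust test loss of $f_{W(k)}$. Taking expectations in (2) finishes the proof. ∎

**Proof of Proposition 6.2.** Let $d'=d/2$ and $b=\sqrt{2-4k/d'}\in[1,\sqrt2]$. For $\varsigma\in\{\pm1\}^k$, take the unit vector
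$$x_\varsigma=(2\varsigma,\ \mathbf 0_{d'-k},\ b\mathbf 1_{d'})/\sqrt d$$
with label $\prod_i\varsigma_i$. Distinct points are at $\ell_\infty$ distance $4/\sqrt d$.

For $z\in\{\pm1\}^{d'}$, the unit vector $x(z)=(z,\mathbf 1_{d'})/\sqrt d$ is within $\ell_\infty$ distance $1/\sqrt d$ of $x_\varsigma$, where $\varsigma=(z_1,\dots,z_k)$. Write $\chi_E(z)=\prod_{i\in E}z_i$, and let $z,z'$ be independent and uniform. The hinge loss is at least $1-yg$, so $L^{\rm rob}(g)\le1/2$ implies
$$\mathbb E\big[\chi_{\{1,\dots,k\}}(z)\,g(x(z))\big]\ge1/2 .$$

The numbers $\Lambda_E=\mathbb E[\chi_E(z)\chi_E(z')H(x(z),x(z'))]$ are nonnegative, and they sum over all $E$ to $\mathbb E\,H(x(z),x(z))=1/2$. By symmetry, $\Lambda_E$ depends only on $|E|$. Hence $\Lambda_{\{1,\dots,k\}}\le\frac12\binom{d'}k^{-1}$. Cauchy–Schwarz in the kernel space gives $\frac14\le\|g\|_H^2\,\Lambda_{\{1,\dots,k\}}$, which is the claim. ∎
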